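\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{exa}{Example}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Aw}{\mathscr{A}}
\newcommand{\LA}{\mathcal{L}_{AIL}}
\newcommand{\LD}{\mathcal{L}_{DAIL}}
\newcommand{\bi}{\bar{\imath}}
\newcommand{\wh}{\widehat}

\title{Completeness and Complexity of Awareness-Based Indistinguishability Logic with Awareness Change and Common Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Awareness-Based Indistinguishability Logic (AIL) of Kubono and Tojo, explicit knowledge depends on a relation between worlds that is computed from the agent's awareness. Kubono and Tojo stated a completeness theorem for the static language and left dynamics and common knowledge for future work. We prove completeness and the finite model property with both additions, for every non-empty countable vocabulary and every non-empty finite set of agents. Agents may become aware or unaware of arbitrary sets of atoms, and the system uses auxiliary static modalities for the relations that these updates produce. We also show that the original system is incomplete as printed. One further axiom schema makes it complete exactly when the vocabulary is infinite, and a second schema settles the finite case. Finally, we determine the complexity of satisfiability over an infinite vocabulary. It is EXPTIME-complete for AIL, with or without common knowledge. With updates, it is NEXPTIME-complete if the sets of atoms are finite or cofinite. It is 2EXPTIME-complete if they are, up to finitely many exceptions, unions of parts of a fixed finite partition of the vocabulary into at least two infinite parts. All three lower bounds hold for one agent.
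\end{abstract}

\textit{Keywords}: Awareness logic, Explicit knowledge, Dynamic epistemic logic, Common knowledge, Completeness, Complexity.

\section{Introduction}

Fagin and Halpern \cite{FH} separated an agent's implicit knowledge, which is closed under logical consequence, from her explicit knowledge, which also requires awareness. Kubono and Tojo \cite{KT} argued that unawareness should moreover blur the differences between possible worlds. In their logic $\mathcal{AIL}$, two worlds are \textit{A-equivalent} for an agent if she is aware of the same atoms at both and these atoms have the same truth values at both. Explicit knowledge is evaluated along chains of A-equivalence and ordinary accessibility. Their main technical statement is that a Hilbert system $\mathbf{AIL}$ is sound and complete for this semantics \cite[Theorems 3 and 4]{KT}. They also define operators for becoming aware and becoming unaware of a set of atoms, without axiomatizing them, and they name dynamics and common knowledge as the next problems.

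The difficulty in these problems is that A-equivalence cannot be chosen freely. It is determined by the valuation and the awareness sets, including their values on atoms that the formula at hand does not mention. With updates, one formula speaks about many such relations, and all of them must arise from a single valuation and a single awareness function per agent. Our main tool is a representation lemma that realizes these relations simultaneously (Lemma \ref{l:rep}). It leads to three results.
\begin{itemize}
\item A finitary system $\mathbf{DAIL}$ is sound and complete for $\mathcal{AIL}$ extended with common knowledge and with updates by arbitrary sets of atoms, and every satisfiable formula has a finite model (Theorems \ref{t:sound} and \ref{t:comp}). The vocabulary may be finite or countably infinite. The language includes static modalities for the A-equivalence relations that updates can produce.
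\item The system $\mathbf{AIL}$ is incomplete as printed\footnote{All references to \cite{KT} concern its arXiv version.} (Theorem \ref{t:inc}). We give complete systems in the original language. One new schema suffices if and only if the vocabulary is infinite, and a second one covers finite vocabularies (Theorem \ref{t:orig}).
\item Over an infinite vocabulary, satisfiability is EXPTIME-complete for $\mathcal{AIL}$ with or without common knowledge, and NEXPTIME-complete once updates by finite or cofinite sets are added. If the vocabulary is divided into finitely many infinite topics, at least two, and updates may also concern whole topics, it is 2EXPTIME-complete (Theorem \ref{t:cx}).
\end{itemize}

Section 2 illustrates the obstacles with small examples. Section 3 defines the extended logic, and Section 4 compares it with $\mathcal{AIL}$ and proves the incompleteness of $\mathbf{AIL}$. Section 5 contains the proof systems and the completeness theorems, and Section 6 the complexity results. Section 7 discusses earlier work, and Section 8 concludes.

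\section{Examples with Awareness Change and Vocabulary}

The examples concern one agent. We write $A$, $I$, and $E$ for her awareness, implicit knowledge, and explicit knowledge. The operator $[\approx]$ quantifies over A-equivalent worlds, and $[\circ^+]$ over worlds reached by chains of A-equivalence and accessibility. The formula $E\varphi$ amounts to $A\varphi\wedge[\circ^+]\varphi$.

\begin{exa}\label{e:dyn}
A geometric statement $p$ is true at worlds $w$ and $v$ and false at $u$. At $w$, a student knows $p$ implicitly but is aware of nothing. At $v$ and $u$, she is aware of $p$ alone and does not know whether it holds. Her accessibility classes are $\{w\}$ and $\{v,u\}$.
\end{exa}
\noindent
No other world is A-equivalent to $w$, so $[\circ^+]p$ holds there. Suppose that she now becomes aware of $p$. Then $w$ and $v$ become A-equivalent, a chain leads from $w$ to $u$, and $Ep$ fails at $w$. Thus gaining awareness can connect worlds that were unconnected. Becoming unaware of $p$ afterwards does not restore the model, since it also changes her awareness at $v$ and $u$.

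\begin{exa}\label{e:can}
The formula $[\approx]p\wedge\neg Ip$ holds at $v$ in Example \ref{e:dyn}.
\end{exa}
\noindent
The closure that \cite[Section 5.2]{KT} assigns to this formula contains no awareness formula. All awareness sets of the corresponding canonical model are therefore empty, its A-equivalence is universal, and the formula is false throughout that model. The canonical relation for $[\approx]$ can thus be strictly smaller than A-equivalence, and a completeness proof needs a further construction.

\begin{exa}\label{e:voc}
Two mutually accessible worlds differ in $p$ and $q$, which are both true at the first and both false at the second. The agent is aware of $q$ alone.
\end{exa}
\noindent
The formula $\neg Ap\wedge[\approx]p\to Ip$ fails at the first world. If $p$ is the only atom, however, this formula is valid. Hence validity depends on the atoms available outside a formula.

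\section{Dynamic Awareness-Based Indistinguishability Logic}

Throughout, $\PP$ is a non-empty countable set of atoms and $\GG$ a non-empty finite set of agents.

\subsection{Language}

After a sequence of updates, each atom has been added to an agent's awareness, removed from it, or left alone. A view records this information.

\begin{df}
A \emph{view} is a triple $a=(i_a,B_a,K_a)$, where $i_a\in\GG$ and $B_a,K_a$ are disjoint subsets of $\PP$. A \emph{label} is an agent or a view. The language $\LD$ is given by
\[
\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid A_i\varphi\mid E_i\varphi\mid[\ell]\varphi\mid C_S\varphi\mid[+Q]_i\varphi\mid[-Q]_i\varphi,
\]
where $p\in\PP$, $i\in\GG$, $Q\subseteq\PP$, $\ell$ is a label, and $S$ is a non-empty finite set of labels.
\end{df}

The atoms of $B_a$ are those brought to the agent's attention, and the atoms of $K_a$ keep their status. The unchanged view of $i$ is $\bi=(i,\emptyset,\PP)$. We write
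\[
I_i=[i],\qquad[\approx]_i=[\bi],\qquad[\circ^+]_i=C_{\{i,\bi\}},\qquad U=[(i_0,\emptyset,\emptyset)],
\]
where $i_0$ is a fixed agent. The language $\LA$ of \cite{KT} is built from atoms with $\neg$, $\wedge$, $A_i$, $I_i$, $E_i$, $[\approx]_i$, and $[\circ^+]_i$. The language $\LA^C$ adds the operators $C_S$ with $S\subseteq\{i,\bi\mid i\in\GG\}$. We let $At(\varphi)$ be the set of atoms that are subformulae of $\varphi$; the indices of operators do not contribute to it.

\subsection{Semantics}

The models and updates are those of \cite{KT}.

\begin{df}
A \emph{model} is a tuple $M=\langle W,\{\sim_i,\Aw_i\}_{i\in\GG},V\rangle$, where $W\neq\emptyset$, each $\sim_i$ is an equivalence relation on $W$, each $\Aw_i:W\to2^{\PP}$ is constant on $\sim_i$-classes, and $V:\PP\to2^W$. The models $M[+Q]_i$ and $M[-Q]_i$ result from replacing every $\Aw_i(w)$ by $\Aw_i(w)\cup Q$ and by $\Aw_i(w)\setminus Q$, respectively.
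\end{df}

\begin{df}
For a view $a$, let $\Aw_a(w)=B_a\cup(\Aw_{i_a}(w)\cap K_a)$. We put $w\approx_av$ iff $\Aw_a(w)=\Aw_a(v)$ and each atom of this set has the same truth value at $w$ and $v$. Let $R_i={\sim_i}$ and $R_a={\approx_a}$, and let $R_S$ be the transitive closure of $\bigcup_{\ell\in S}R_\ell$. Atoms and Boolean connectives are interpreted as usual, and
\begin{align*}
M,w\vDash A_i\varphi&\text{ iff }At(\varphi)\subseteq\Aw_i(w);\\
M,w\vDash[\ell]\varphi&\text{ iff }M,v\vDash\varphi\text{ whenever }wR_\ell v;\\
M,w\vDash C_S\varphi&\text{ iff }M,v\vDash\varphi\text{ whenever }wR_Sv;\\
M,w\vDash E_i\varphi&\text{ iff }M,w\vDash A_i\varphi\wedge[\circ^+]_i\varphi;\\
M,w\vDash\alpha\varphi&\text{ iff }M\alpha,w\vDash\varphi,\text{ where $\alpha$ is }[+Q]_i\text{ or }[-Q]_i.
\end{align*}
We write $\vDash\varphi$ if $\varphi$ holds at all worlds of all models.
\end{df}

The relation $\approx_{\bi}$ is the A-equivalence of \cite{KT}. Since $\sim_i$ and $\approx_{\bi}$ are reflexive, $R_{\{i,\bi\}}=({\sim_i}\circ{\approx_{\bi}})^+$. Hence the formulae of $\LA$ keep their original meaning.

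\subsection{Basic Properties}

\paragraph*{Common knowledge}
For a group $G$, the operator $C_G$ is common implicit knowledge. Common explicit knowledge, the infinite conjunction of all $E_{i_1}\cdots E_{i_k}\varphi$ with $k\geq1$ and $i_1,\dots,i_k\in G$, is expressed by $C_S(\varphi\wedge\bigwedge_{i\in G}A_i\varphi)$ with $S=\{i,\bi\mid i\in G\}$. This follows by unfolding the clause for $E_i$. The operator $U$ is the universal modality.

\paragraph*{Profiles}
What a view $a$ detects about an atom $p$ is described by the set
\[
D(a,p)=\begin{cases}
\{p,\ \neg p\}&\text{if }p\in B_a,\\
\{A_{i_a}p\wedge p,\ A_{i_a}p\wedge\neg p,\ \neg A_{i_a}p\}&\text{if }p\in K_a,\\
\{\top\}&\text{otherwise.}
\end{cases}
\]
Its members are tautologically exclusive and exhaustive, and
\begin{equation}\label{q:loc}
w\approx_av\ \text{ iff, for every $p\in\PP$, $w$ and $v$ satisfy the same member of }D(a,p).
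\end{equation}
For finite $X\subseteq\PP$, an \textit{$a$-profile on $X$} is a conjunction of one member of $D(a,p)$ for each $p\in X$. We denote the set of these by $D(a,X)$. For any $X\subseteq\PP$, let $a\setminus X=(i_a,B_a\setminus X,K_a\setminus X)$. Views are preordered by
\[
b\leq a\ \text{ iff }\ B_b\subseteq B_a\text{ and }\{i_b\}\times K_b\subseteq\{i_a\}\times K_a.
\]
By (\ref{q:loc}), $b\leq a$ implies ${\approx_a}\subseteq{\approx_b}$.

\paragraph*{Updates}
An update $\alpha$ for agent $i$ acts on the views $a=(i,B,K)$ of that agent by
\[
a^{[+Q]_i}=(i,\ B\cup(K\cap Q),\ K\setminus Q),\qquad a^{[-Q]_i}=(i,\ B,\ K\setminus Q).
\]
For all other labels, $\ell^\alpha=\ell$, and we put $S^\alpha=\{\ell^\alpha\mid\ell\in S\}$. The set $\Aw_a(w)$ computed in $M\alpha$ is the set $\Aw_{a^\alpha}(w)$ computed in $M$. Therefore
\begin{equation}\label{q:upd}
R_\ell\text{ and }R_S\text{ in }M\alpha\text{ are equal to }R_{\ell^\alpha}\text{ and }R_{S^\alpha}\text{ in }M.
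\end{equation}
For $p\in Q$, we also put $(A_ip)^{[+Q]_i}=\top$ and $(A_ip)^{[-Q]_i}=\neg\top$. In all other cases, $(A_jp)^\alpha=A_jp$.

\section{A Comparison with AIL: Expressivity and Incompleteness}

We first observe that updates cannot be reduced to the original language. This is the reason for introducing views.

\begin{thm}
No formula of $\LA$ is equivalent to $[+\{p\}]_iE_ip$.
\end{thm}
\begin{proof}
Give every agent the accessibility and awareness of Example \ref{e:dyn}. The relations used by $\LA$ relate $w$ only to itself. By induction, the same formulae of $\LA$ hold at $w$ in this model and in its restriction to $\{w\}$. The formula $[+\{p\}]_iE_ip$ holds only in the restriction.
\end{proof}

The system $\mathbf{AIL}$ \cite[Table 3]{KT} has Modus Ponens, necessitation for $I_i$, $[\approx]_i$, and $[\circ^+]_i$, and the following axioms:
\begin{itemize}
\item tautologies; K, T, and 5 for $I_i$ and $[\approx]_i$; K for $[\circ^+]_i$;
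\item $A_i(\varphi\wedge\psi)\leftrightarrow A_i\varphi\wedge A_i\psi$, and $A_i\varphi\leftrightarrow A_i{\star}\varphi$ for every unary operator $\star$ of $\LA$;
\item $A_i\varphi\to I_iA_i\varphi$, \ $\neg A_i\varphi\to I_i\neg A_i\varphi$, \ and $A_ip\wedge p\to[\approx]_ip$;
\item $[\circ^+]_i\varphi\to\varphi\wedge[\approx]_iI_i[\circ^+]_i\varphi$ \ and \ $[\circ^+]_i(\varphi\to[\approx]_iI_i\varphi)\to(\varphi\to[\circ^+]_i\varphi)$;
\item $E_i\varphi\leftrightarrow A_i\varphi\wedge[\circ^+]_i\varphi$.
\end{itemize}
It is sound over every vocabulary \cite[Theorem 3]{KT}. Let $\mathbf{AIL}^+$ be its extension by the schema
\[
\mathrm{AW}\colon\quad A_ip\to[\approx]_iA_ip,
\]
which is valid by the definition of A-equivalence.\footnote{The text preceding Table 3 of \cite{KT} suggests that an axiom of this kind was intended. Adding it does not remove the problem in Example \ref{e:can}.}

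\begin{thm}\label{t:inc}
$\mathbf{AIL}$ is incomplete. If $\PP$ is finite, $\mathbf{AIL}^+$ is incomplete as well.
\end{thm}
\begin{proof}
Take two worlds $w,v$ at which all atoms are true. For every agent $i$, let $\sim_i$ be the identity, $\Aw_i(w)=\PP$, and $\Aw_i(v)=\emptyset$. Reinterpret $[\approx]_i$ and $[\circ^+]_i$ as truth at both worlds, keeping the clauses for $A_i$, $I_i$, and $E_i$. Each axiom listed above holds at both worlds, and the rules preserve this property. Since AW fails at $w$, it is not a theorem of $\mathbf{AIL}$.

Let $\PP$ be finite and $p\in\PP$. The formula $(\bigwedge_{r\in\PP}\neg A_ir)\wedge[\approx]_ip\to I_ip$ is valid, because all worlds where $i$ is aware of nothing are A-equivalent. It fails in Example \ref{e:voc} with $q\notin\PP$. Since $\mathbf{AIL}^+$ is also sound over $\PP\cup\{q\}$, the formula is not derivable.
\end{proof}

\section{Hilbert System $\mathbf{DAIL}$}

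Table \ref{tab} presents the system. The axioms MON and SPL govern views: MON compares two views, and SPL separates one atom from a view. The schema SPL is a relativized, one-atom form of the axiom Reduce of \cite{GLS}. Until Subsection 5.3, $\vdash$ denotes derivability in $\mathbf{DAIL}$.

\begin{table}[ht]
\caption{The system $\mathbf{DAIL}$. Here $\alpha$ ranges over $[+Q]_i$ and $[-Q]_i$, and $\Box$ over $[\ell]$ and $C_S$.}\label{tab}
\centering
\begin{tabular}{|l|l|}\hline
\multicolumn{2}{|c|}{Axiom schemata}\\\hline
TAUT&All propositional tautologies\\
GPP&$A_i\varphi\leftrightarrow\bigwedge_{p\in At(\varphi)}A_ip$\\
IA&$A_ip\to I_iA_ip$\\
EA&$E_i\varphi\leftrightarrow A_i\varphi\wedge[\circ^+]_i\varphi$\\
K&$\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$\\
T, 5&$[\ell]\varphi\to\varphi$,\quad$\neg[\ell]\varphi\to[\ell]\neg[\ell]\varphi$\\
MIX&$C_S\varphi\to\varphi\wedge\bigwedge_{\ell\in S}[\ell]C_S\varphi$\\
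IND&$C_S(\varphi\to\bigwedge_{\ell\in S}[\ell]\varphi)\to(\varphi\to C_S\varphi)$\\
UNI&$U\varphi\to C_S\varphi$\\
MON&$[b]\varphi\to[a]\varphi$, for views $b\leq a$\\
SPL&$\delta\to([a]\varphi\leftrightarrow[a\setminus\{p\}](\delta\to\varphi))$, for $\delta\in D(a,p)$\\
RED&$\alpha\top\leftrightarrow\top$,\quad$\alpha p\leftrightarrow p$,\quad$\alpha A_jp\leftrightarrow(A_jp)^\alpha$,\\
&$\alpha\neg\varphi\leftrightarrow\neg\alpha\varphi$,\quad$\alpha(\varphi\wedge\psi)\leftrightarrow\alpha\varphi\wedge\alpha\psi$,\\
&$\alpha[\ell]\varphi\leftrightarrow[\ell^\alpha]\alpha\varphi$,\quad$\alpha C_S\varphi\leftrightarrow C_{S^\alpha}\alpha\varphi$\\\hline
\multicolumn{2}{|c|}{Inference rules}\\\hline
MP&From $\varphi$ and $\varphi\to\psi$, infer $\psi$\\
NEC&From $\varphi$, infer $\Box\varphi$\\
RE&From $\varphi\leftrightarrow\psi$, infer $\alpha\varphi\leftrightarrow\alpha\psi$\\\hline
\end{tabular}
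\end{table}

\subsection{Soundness}

\begin{thm}\label{t:sound}
If $\vdash\varphi$, then $\vDash\varphi$.
\end{thm}
\begin{proof}
GPP, IA, and EA restate parts of the semantics. K, T, 5, MIX, and IND hold for all equivalence relations and the transitive closures of their unions. UNI holds because $U$ is universal, and MON follows from (\ref{q:loc}). If $w$ satisfies $\delta\in D(a,p)$, then (\ref{q:loc}) shows that $w\approx_av$ iff $w\approx_{a\setminus\{p\}}v$ and $v$ satisfies $\delta$. This gives SPL. The last two schemata of RED follow from (\ref{q:upd}), and the others are immediate. MP and NEC preserve validity, and so does RE, because an updated model is a model.
\end{proof}

\subsection{Completeness}

We first eliminate the updates. We then introduce pseudo-models, in which the contribution of all but finitely many atoms is replaced by abstract relations, and show that each finite pseudo-model can be realized by a model. Lastly, we build a finite pseudo-model for each consistent formula.

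A \textit{core formula} is built from $\top$ and formulae $p$ and $A_ip$ by $\neg$, $\wedge$, $[\ell]$, and $C_S$.

\begin{lemma}\label{l:red}
For every $\varphi$, there is a core formula $\varphi^\dagger$ with $\vdash\varphi\leftrightarrow\varphi^\dagger$.
\end{lemma}
\begin{proof}
The translation fixes $\top$ and atoms and commutes with $\neg$, $\wedge$, $[\ell]$, and $C_S$. Put $(A_i\psi)^\dagger=\bigwedge_{p\in At(\psi)}A_ip$ and $(E_i\psi)^\dagger=(A_i\psi)^\dagger\wedge[\circ^+]_i\psi^\dagger$. Obtain $(\alpha\psi)^\dagger$ from $\psi^\dagger$ by replacing each label $\ell$ by $\ell^\alpha$ and each $A_jp$ by $(A_jp)^\alpha$. The equivalence follows by induction, using K, NEC, GPP, and EA. In the update case, RE gives $\vdash\alpha\psi\leftrightarrow\alpha(\psi^\dagger)$, and an induction on the core formula $\psi^\dagger$ with RED gives $\vdash\alpha(\psi^\dagger)\leftrightarrow(\alpha\psi)^\dagger$.
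\end{proof}

\begin{lemma}\label{l:split}
If $X$ is finite and $\delta\in D(a,X)$, then $\vdash\delta\to([a]\psi\leftrightarrow[a\setminus X](\delta\to\psi))$ and $\vdash\delta\to[a]\delta$.
\end{lemma}
\begin{proof}
Apply SPL once for each atom of $X$, noting that $D(a\setminus Y,p)=D(a,p)$ for $p\notin Y$. For the second claim, take $\psi=\delta$ and use NEC.
\end{proof}

\begin{df}
A \emph{signature} $(L,X)$ consists of a finite set $L$ of views and a finite set $X\subseteq\PP$ such that, for all $a,b\in L$, each of
\[
B_a,\qquad K_a,\qquad B_a\setminus B_b,\qquad K_a\setminus K_b
\]
is infinite or included in $X$. A view $a\in L$ is \emph{finite} if $B_a\cup K_a\subseteq X$, and \emph{infinite} otherwise. We write $b\preceq a$ for $b\setminus X\leq a\setminus X$. A core formula is \emph{over} $(L,X)$ if its views lie in $L$ and its atoms in $X$.
\end{df}

Every core formula is over some signature: take its views, and let $X$ consist of its atoms and the elements of those displayed sets that are finite.

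\begin{df}
A \emph{pseudo-model} for $(L,X)$ is a model with vocabulary $X$, together with equivalence relations $T_a$ for $a\in L$, such that
\begin{itemize}
\item[(P1)] $T_a\subseteq T_b$ whenever $b\preceq a$;
\item[(P2)] $T_a$ is universal whenever $a$ is finite.
\end{itemize}
Core formulae over $(L,X)$ are evaluated as in models, except that $wR_av$ now means that $wT_av$ and that $w$ and $v$ have the same $a$-profile on $X$.
\end{df}

By (\ref{q:loc}), putting $T_a={\approx_{a\setminus X}}$ turns any model into a pseudo-model without changing the truth of these formulae. For the converse, we encode the $T_a$-class of a world in unused atoms. A view that overlaps $a$ must not learn this class unless (P1) requires it. We therefore split the code into summands, one of which that view cannot read, as in additive secret sharing \cite{BL}.

\begin{lemma}\label{l:rep}
Let $N$ be a pseudo-model for $(L,X)$ with a finite number $m$ of worlds. There are a model $M$ with at most $m^{|L|^2+1}$ worlds and a surjection $h$ from its worlds to those of $N$ such that $M,x\vDash\psi$ iff $N,h(x)\vDash\psi$, for every core formula $\psi$ over $(L,X)$.
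\end{lemma}
\begin{proof}
\textit{Registers.} The sets $B_a$ and $K_a$, for $a\in L$, cut $\PP\setminus X$ into finitely many cells. A \textit{register} is a set $r=\{r_z\mid z\in\mathbb{Z}_m\}$ of $m$ atoms from one cell. It has one of the following kinds, which determines what it means for $r$ to \textit{hold} $z$ at a world.
\begin{itemize}
\item \textit{Hidden}: $r_z$ is the only true atom of $r$, and no agent is aware of any atom of $r$.
\item \textit{Public}: $r_z$ is the only true atom of $r$, and all agents are aware of all atoms of $r$.
\item \textit{$i$-private}: all atoms of $r$ are false, agent $i$ is aware of $r_z$ and of no other atom of $r$, and the other agents are aware of no atom of $r$.
\end{itemize}
A view $b\in L$ \textit{reads} $r$ if $r$ is hidden and $r\subseteq B_b$, or $r$ is public and $r\subseteq B_b\cup K_b$, or $r$ is $i_b$-private and $r\subseteq K_b$. Suppose that $r$ holds $z$ at one world and $z'$ at another. As $r$ lies within $B_b$, within $K_b$, or outside both, inspection of the three kinds gives:
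\begin{equation}\label{q:read}
\text{the two worlds have the same $b$-profile on $r$ iff $z=z'$ or $b$ does not read $r$.}
\end{equation}

\textit{Allocation.} To each infinite view $a\in L$ we assign a set $\rho(a)$ of registers. It contains a public register inside $B_a$ or $K_a$. For each $b\in L$ with $a\not\preceq b$, it contains one more register, chosen by the first applicable case:
\begin{itemize}
\item if $B_a\setminus B_b\not\subseteq X$, a hidden register inside $B_a\setminus B_b$;
\item if $K_a\setminus K_b\not\subseteq X$, an $i_a$-private register inside $K_a\setminus K_b$;
\item otherwise $i_a\neq i_b$ and $K_a\not\subseteq X$, and we take an $i_a$-private register inside $K_a$.
\end{itemize}
By the definition of a signature, each register is sought in an infinite set, which contains an infinite cell. Hence all registers can be chosen pairwise disjoint. There are at most $|L|^2$ of them. The view $a$ reads every register of $\rho(a)$, whereas a view $b$ with $a\not\preceq b$ does not read the register chosen for it.

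\textit{The model.} For each infinite $a$, choose a map $t_a$ from the worlds of $N$ to $\mathbb{Z}_m$ with $t_a(w)=t_a(v)$ iff $wT_av$. The worlds of $M$ are the pairs $(w,f)$, where $w$ is a world of $N$, $f$ maps the registers to $\mathbb{Z}_m$, and
\begin{equation}\label{q:sum}
\sum_{r\in\rho(a)}f(r)=t_a(w)\quad\text{for every infinite }a\in L.
\end{equation}
At $(w,f)$, truth and awareness on $X$ are copied from $w$, and each register $r$ holds $f(r)$. All other atoms are false and belong to no awareness set. Put $(w,f)\sim_i(v,g)$ iff $w\sim_iv$ and $f,g$ agree on the $i$-private registers. This equivalence relation preserves $\Aw_i$, so $M$ is a model. It satisfies the size bound. The map $h(w,f)=w$ is onto, because the sets $\rho(a)$ are disjoint and non-empty.

By (\ref{q:loc}) and (\ref{q:read}), for $b\in L$ we have $(w,f)\approx_b(v,g)$ iff $w,v$ have the same $b$-profile on $X$ and $f,g$ agree on the registers that $b$ reads. We check that $h$ is a bounded morphism for every label in $\GG\cup L$.

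\textit{Forth.} The case of an agent is immediate. Let $(w,f)\approx_b(v,g)$. If $b$ is finite, $wT_bv$ by (P2). If $b$ is infinite, $f$ and $g$ agree on $\rho(b)$, so $wT_bv$ by (\ref{q:sum}). In both cases $wR_bv$.

\textit{Back.} Let $(w,f)$ be a world and $wR_bv$. We define $g$ separately on each $\rho(a)$. If $a\preceq b$, then $t_a(w)=t_a(v)$ by (P1), and we keep the values of $f$. Otherwise, we add $t_a(v)-t_a(w)$ to one register of $\rho(a)$ that $b$ does not read and keep the others. Then $(v,g)$ is a world and $(w,f)\approx_b(v,g)$. If instead $w\sim_iv$, we make this correction in the public register of each $\rho(a)$ and obtain $(w,f)\sim_i(v,g)$.

Both conditions extend along paths to the relations $R_S$. Since $h$ preserves the truth values of $p$ and $A_ip$ for $p\in X$, the claim follows by induction on $\psi$.
\end{proof}

It remains to construct pseudo-models. Fix a core formula $\varphi$ over $(L,X)$. Its \textit{closure} $cl(\varphi)$ consists of its subformulae, the formulae $p$ and $A_ip$ for $p\in X$ and $i\in\GG$, and the formulae $[\ell]C_S\psi$ for subformulae $C_S\psi$ and $\ell\in S$.

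We use maximal consistent sets of the whole language, which exist by Zorn's lemma. The \textit{canonical relation} of an operator $\Box$ relates $\Gamma$ to $\Delta$ iff $\{\psi\mid\Box\psi\in\Gamma\}\subseteq\Delta$. For $\Box=[\ell]$ it is an equivalence relation, denoted by $R^c_\ell$. Let $\Omega$ be a non-empty set of maximal consistent sets that is \textit{closed} under the canonical relations of all $[\ell]$ and $C_S$. As usual, a set $\Gamma\in\Omega$ contains $\Box\psi$ iff all its $\Box$-successors, which lie in $\Omega$, contain $\psi$.

Let $\Sigma\supseteq cl(\varphi)$ be finite, and put $\wh\Gamma=\Gamma\cap\Sigma$ and $W=\{\wh\Gamma\mid\Gamma\in\Omega\}$. For any label $\ell$, let $F_\ell$ be the equivalence relation on $W$ generated by the pairs $(\wh\Gamma,\wh\Delta)$ with $\Gamma,\Delta\in\Omega$ and $\Gamma R^c_\ell\Delta$. Since $R^c_\ell$ is symmetric, we have the following invariance property.
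\begin{itemize}
\item[(Inv)] If $\theta$ is a Boolean combination of members of $\Sigma$, $\vdash\theta\to[\ell]\theta$, and $\wh\Gamma F_\ell\wh\Delta$, then $\theta\in\Gamma$ iff $\theta\in\Delta$.
\end{itemize}
In particular, (Inv) applies to every $[\ell]\psi\in\Sigma$. Make $p$ and $A_ip$, for $p\in X$, true at the elements of $W$ that contain them, and put ${\sim_i}=F_i$. By IA and (Inv), this is a model with vocabulary $X$.

\begin{df}
A \emph{filtration} is a pseudo-model that expands this model and satisfies, for all $\ell\in\GG\cup L$ and $\Gamma,\Delta\in\Omega$:
\begin{itemize}
\item[(F1)] if $\Gamma R^c_\ell\Delta$, then $\wh\Gamma R_\ell\wh\Delta$;
\item[(F2)] if $\wh\Gamma R_\ell\wh\Delta$ and $[\ell]\psi\in\Gamma\cap cl(\varphi)$, then $\psi\in\Delta$.
\end{itemize}
\end{df}
\noindent
By (Inv) and T, both conditions hold whenever $R_\ell=F_\ell$, and hence for all agents.

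\begin{lemma}\label{l:truth}
In a filtration $N$, for all $\psi\in cl(\varphi)$ and $\Gamma\in\Omega$, we have $N,\wh\Gamma\vDash\psi$ iff $\psi\in\Gamma$.
\end{lemma}
\begin{proof}
We use induction on $\psi$. The cases of $p$, $A_ip$, and the connectives are immediate, and the case of $[\ell]$ follows from (F1) and (F2).

If $C_S\theta\in\Gamma$, then MIX and (F2) propagate $C_S\theta$, and with it $\theta$, along every path with labels in $S$. Hence $N,\wh\Gamma\vDash C_S\theta$.

Conversely, let $N,\wh\Gamma\vDash C_S\theta$. Since $\Sigma$ is finite, there is a Boolean combination $\chi$ of its members such that, for $\Delta\in\Omega$, we have $\chi\in\Delta$ iff $\wh\Gamma R_S\wh\Delta$. Every member of $\Omega$ contains $\chi\to\theta$ by the induction hypothesis, and contains $\chi\to\bigwedge_{\ell\in S}[\ell]\chi$ by (F1). As $\Omega$ is closed, $\Gamma$ contains both formulae prefixed by $C_S$. From $\chi\in\Gamma$ and IND we get $C_S\chi\in\Gamma$, and then $C_S\theta\in\Gamma$ by K.
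\end{proof}

\begin{thm}\label{t:comp}
For every $\varphi\in\LD$, if $\vDash\varphi$, then $\vdash\varphi$. Moreover, every satisfiable formula of $\LD$ has a finite model.
\end{thm}
\begin{proof}
By Theorem \ref{t:sound} and Lemma \ref{l:red}, it suffices to find a finite model for a consistent core formula $\varphi$. Let $\varphi$ be over $(L,X)$, and let $\Gamma_0$ be a maximal consistent set containing it. Let $\Omega$ be the class of $\Gamma_0$ under the canonical relation of $U$. It is closed, because UNI gives $\vdash U\psi\to C_S\psi$, and hence $\vdash U\psi\to[\ell]\psi$ by MIX. Put
\[
\Sigma=cl(\varphi)\cup\{[a\setminus X](\delta\to\psi)\mid a\in L,\ [a]\psi\in cl(\varphi),\ \delta\in D(a,X)\},\qquad T_a=F_{a\setminus X}.
\]
If $b\preceq a$, then $R^c_{a\setminus X}\subseteq R^c_{b\setminus X}$ by MON, which gives (P1). If $a$ is finite, then $a\setminus X\leq(i_0,\emptyset,\emptyset)$, so $R^c_{a\setminus X}$ is universal on $\Omega$. This gives (P2).

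For (F1), let $\Gamma R^c_a\Delta$. Then $\Gamma R^c_{a\setminus X}\Delta$ by MON, and the two sets contain the same $a$-profile by Lemma \ref{l:split}. For (F2), let $\wh\Gamma R_a\wh\Delta$, let $\delta$ be their common $a$-profile, and let $[a]\psi\in\Gamma\cap cl(\varphi)$. By Lemma \ref{l:split}, $[a\setminus X](\delta\to\psi)\in\Gamma$. By (Inv), this formula belongs to $\Delta$. Hence $\psi\in\Delta$ by T.

Thus we have a filtration. It satisfies $\varphi$ at $\wh{\Gamma_0}$ by Lemma \ref{l:truth}, and Lemma \ref{l:rep} yields a finite model of $\varphi$.
\end{proof}

\subsection{Completeness for the Original Language}

The same lemmas give systems whose derivations stay within $\LA$. For finite $\PP$, let $k=2\cdot3^{|\PP|}$ and $O\psi=\bigwedge_{j\in\GG}[\circ^+]_j\psi$, and consider the schema
\[
\mathrm{FIN}\colon\quad\neg O^k\neg(\delta\wedge[\approx]_i\psi)\to O^k(\delta\to\psi),\qquad\text{for }\delta\in D(\bi,\PP).
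\]
It is valid because any two worlds satisfying $\delta$ are A-equivalent for $i$.

\begin{thm}\label{t:orig}
$\mathbf{AIL}^+$ is sound and complete for $\LA$ if and only if $\PP$ is infinite. For finite $\PP$, its extension by $\mathrm{FIN}$ is sound and complete.
\end{thm}
\begin{proof}
Soundness and the ``only if'' part have been shown. We first check that $\mathbf{AIL}$ derives GPP, MIX, and IND of Table \ref{tab} for its own operators. GPP follows by induction from the awareness axioms, and MIX follows from its original form by T. For IND, let $\theta=\psi\wedge[\circ^+]_i(\psi\to I_i\psi\wedge[\approx]_i\psi)$. MIX yields $\theta\to I_i\theta$ and $\theta\to[\approx]_i\theta$, and hence $\theta\to[\approx]_iI_i\theta$. Necessitation and the original induction axiom give $\theta\to[\circ^+]_i\theta$, and so $\theta\to[\circ^+]_i\psi$.

Consequently, Lemmas \ref{l:red} and \ref{l:truth} and property (Inv) hold for both systems, with the same proofs. Let $\varphi\in\LA$ be a consistent core formula and $L=\{\bi\mid i\in\GG\}$. Let $X=At(\varphi)$ if $\PP$ is infinite and $X=\PP$ otherwise, and put $\Sigma=cl(\varphi)$. By Lemma \ref{l:rep}, it suffices to find a filtration of a closed set $\Omega$ that has a member $\Gamma_0\ni\varphi$. Both systems derive $\theta\to[\approx]_i\theta$ for $\theta=A_ip$ and for $\theta=A_ip\wedge p$. By (Inv), $F_{\bi}$ therefore preserves $\bi$-profiles on $X$.

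\textit{Infinite $\PP$.} Let $\Omega$ contain all maximal consistent sets, and put $T_{\bi}=F_{\bi}$. The views in $L$ are infinite and pairwise incomparable under $\preceq$, so (P1) and (P2) hold. Since $R_{\bi}=F_{\bi}$, we have a filtration.

\textit{Finite $\PP$.} Let $\Omega$ contain the sets reachable from $\Gamma_0$ by the canonical relations of the operators $[\circ^+]_i$. These relations are reflexive and include $R^c_i$ and $R^c_{\bi}$, so $\Omega$ is closed. Suppose that $\Gamma$ and $\Delta$ are reachable in at most $k$ steps and contain the same $\delta\in D(\bi,\PP)$. If $[\approx]_i\psi\in\Gamma$, the antecedent of FIN belongs to $\Gamma_0$, and thus $\psi\in\Delta$. Hence $\Gamma R^c_{\bi}\Delta$.

On a path of length $k$ from $\Gamma_0$, three sets have the same $\bi$-profile, so the path can be shortened. Thus all of $\Omega$ is reachable in fewer than $k$ steps, and $R^c_{\bi}$ on $\Omega$ is exactly equality of $\bi$-profiles. Taking every $T_{\bi}$ universal therefore gives a filtration.
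\end{proof}

\section{Complexity}

To make formulae finite objects, we need a notation for sets. In this section, $\PP$ is partitioned into a fixed finite number $d\geq1$ of infinite \textit{topics}, and the name of an atom shows its topic. A set is \textit{admissible} if it differs finitely from a union of topics. It is written by listing these topics and the exceptional atoms. Let $\LD^d$ be the fragment of $\LD$ in which all sets are admissible. For $d=1$, these are the finite and cofinite sets.

\subsection{Upper Bounds}

Given an input formula, let $X$ contain all atoms written in it, including the exceptions. Let $\varphi$ be its translation from Lemma \ref{l:red}, and $L$ the set of views of $\varphi$. Outside $X$, each $B_a$ and $K_a$ coincides with a union of topics, so $(L,X)$ is a signature. The translation never duplicates a translated subformula. Hence $\varphi$, $cl(\varphi)$, and $\preceq$ are computable in polynomial time. By Theorem \ref{t:comp} and Lemma \ref{l:rep}, the input is satisfiable iff $\varphi$ holds somewhere in a finite pseudo-model.

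\begin{lemma}\label{l:pdl}
Satisfiability is in 2EXPTIME for $\LD^d$ and in EXPTIME for $\LA^C$.
\end{lemma}
\begin{proof}
Propositional dynamic logic with tests and converse has the finite model property, and its satisfiability problem is in EXPTIME \cite{FL,Vardi}. We translate into this logic, treating each $A_ip$ as a variable. Take atomic programs $\pi_\ell$ for $\ell\in\GG\cup L\cup\{\bullet\}$, and put $\mathsf{s}_\ell=\pi_\ell\cup\pi_\ell^{-}$ and $\mathsf{u}=(\bigcup_\ell\mathsf{s}_\ell)^*$. Let $\mathsf{t}_a=\mathsf{u}$ for finite $a$, and $\mathsf{t}_a=(\bigcup_{b\in L,\,a\preceq b}\mathsf{s}_b)^*$ for infinite $a$. Define
\[
\mathsf{r}_i=\mathsf{s}_i^*,\qquad\mathsf{r}_a=\bigcup_{\delta\in D(a,X)}(\delta?\,;\mathsf{t}_a\,;\delta?).
\]
In $\varphi$, replace $[\ell]$ by $[\mathsf{r}_\ell]$ and $C_S$ by $[(\bigcup_{\ell\in S}\mathsf{r}_\ell)^*]$. Add the conjuncts $[\mathsf{u}](A_ip\to[\mathsf{s}_i]A_ip)$ for $i\in\GG$ and $p\in X$.

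A pseudo-model of $\varphi$ satisfies the result when $\pi_i$, $\pi_a$, and $\pi_\bullet$ denote $\sim_i$, $T_a$, and the universal relation. Conversely, restrict a finite model of the result to the $\mathsf{u}$-class of the satisfying state. The programs $\mathsf{r}_i$ and $\mathsf{t}_a$ then define the relations $\sim_i$ and $T_a$ of a pseudo-model of $\varphi$. The translation has exponential size, which proves the first bound.

For $\LA^C$, use $\mathsf{r}_{\bi}=\mathsf{t}_{\bi}=\mathsf{s}_{\bi}^*$ instead. Add the conjuncts $[\mathsf{u}](\theta\to[\mathsf{s}_{\bi}]\theta)$ for $\theta=A_ip$ and $\theta=A_ip\wedge p$, where $\bi\in L$ and $p\in X$. They make the profile tests redundant, and they hold when $\pi_{\bi}$ denotes $R_{\bi}$. The argument above applies, and this translation has polynomial size.
\end{proof}

For $d=1$, infinite views that are comparable under $\preceq$ are equivalent under it. This allows us to combine a small number of classes independently.

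\begin{lemma}\label{l:small}
A satisfiable formula of $\LD^1$ of length $n$ has a model with $2^{n^{O(1)}}$ worlds. Satisfiability for $\LD^1$ is in NEXPTIME.
\end{lemma}
\begin{proof}
Let $N$ be a pseudo-model of $\varphi$. Each $a\setminus X$ has the form $(i,\emptyset,\emptyset)$, $(i,\PP\setminus X,\emptyset)$, or $(i,\emptyset,\PP\setminus X)$. Thus $\preceq$ is symmetric on the infinite views. Divide $\GG\cup L$ into \textit{sorts}: each agent forms a sort, and views $a,b$ have the same sort iff $a\preceq b\preceq a$. For a sort $j$, let $H_j$ be the corresponding relation $\sim_i$ or $T_a$; this is well defined by (P1).

The \textit{type} of a world is the set of formulae of $cl(\varphi)$ true at it. Let $\Theta$ be the set of types realized in $N$. For a label $\ell$ of sort $j$, we have $R_\ell\subseteq H_j$, and whether two worlds of an $H_j$-class are $R_\ell$-related depends only on their types.

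For each sort $j$ and each pair of types, possibly equal, that occur together in an $H_j$-class, select one such class. The worlds of $N'$ are the tuples $(t,(Z_j)_j)$, where $t\in\Theta$ and each $Z_j$ is a selected $H_j$-class in which $t$ occurs. We call $t$ the type of the tuple and read truth and awareness on $X$ from it. Let $H'_j$ be equality of the coordinate $Z_j$, and define $\sim_i$ and $T_a$ in $N'$ accordingly. The finite views have only one class available, so (P2) holds. Then (P1) follows from the symmetry of $\preceq$ on infinite views. Awareness of $i$ is constant on $\sim_i$-classes because it is so in $N$. Hence $N'$ is a pseudo-model, with at most $|\Theta|^{2(|\GG|+|L|)+1}$ worlds.

Every type occurs in a selected class of every sort. For $\ell$ of sort $j$, we therefore have:
\begin{itemize}
\item[(a)] For each $R_\ell$-step in $N'$, there is an $R_\ell$-step in $N$ between worlds of the same two types.
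\item[(b)] If $wR_\ell v$ inside a selected $H_j$-class $Z$, every tuple with the type of $w$ and $Z_j=Z$ has an $R_\ell$-successor with the type of $v$ and $Z_j=Z$.
\end{itemize}
We show by induction that a formula of $cl(\varphi)$ holds at $(t,(Z_j)_j)$ iff it belongs to $t$. For $[\ell]\psi$, this follows from (a) and (b). If $C_S\psi\in t$, then by (a) all tuples reachable with labels in $S$ have $C_S\psi$, and hence $\psi$, in their types. Suppose that $C_S\psi\notin t$.
\begin{itemize}
\item If all labels of $S$ have one sort $j$, take a world of type $t$ in $Z_j$. A path with labels in $S$ leads from it to a world falsifying $\psi$. The path stays in $Z_j$ and lifts to $N'$ by (b).
\item If $S$ contains labels of two sorts $j\neq j'$, any two tuples of the same type are $R_S$-related. Indeed, a step of sort $j$ can change all coordinates except $Z_j$, and a step of sort $j'$ can then change $Z_j$. Take a path in $N$ with labels in $S$ from a world of type $t$ to a world falsifying $\psi$. By the selection, each of its steps is matched in $N'$ by a step with the same label and types. These steps can be joined through tuples of equal type.
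\end{itemize}
In both cases $C_S\psi$ fails at the tuple. Thus $\varphi$ has a pseudo-model of exponential size, which can be guessed and checked in exponential time. Lemma \ref{l:rep} gives the bound for models.
\end{proof}

\subsection{Lower Bounds}

A \textit{ceteris paribus formula} is built from atoms by Boolean connectives and operators $\Box_Y$ for admissible $Y$, with duals $\Diamond_Y$. It is evaluated in a pair $(W,V)$, where $\Box_Y$ quantifies over the worlds that agree with the current one on $Y$. For finite sets $Y$, this is the logic of \cite{GLS}.

\begin{lemma}\label{l:cp}
Let $\theta$ be a ceteris paribus formula and $Z$ the union of its index sets. Replacing each $\Box_Y$ by $[-Z]_i[+Y]_i[\approx]_i$ yields an equisatisfiable formula $\theta'$.
\end{lemma}
\begin{proof}
In any model, these updates leave $V$ and $H={\approx_{\bi\setminus Z}}$ unchanged. After $[-Z]_i$ and then $[+Y]_i$, two worlds are A-equivalent for $i$ iff they are $H$-related and agree on $Y$. By induction on subformulae, for all models at once, $\theta'$ holds at $w$ iff $\theta$ holds at $w$ in the $H$-class of $w$. Every pair $(W,V)$ arises as such a class, by taking all awareness sets empty.
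\end{proof}

\begin{lemma}\label{l:hard}
For $d\geq2$, satisfiability of ceteris paribus formulae is 2EXPTIME-hard.
\end{lemma}
\begin{proof}
Every problem in 2EXPTIME is decided by an alternating machine in exponential space \cite{CKS}. We assume that all computations halt, that the initial state is not halting, and that each non-halting configuration has a first and a second successor. On input $y$, configurations are words $\gamma_0\cdots\gamma_{2^n-1}$ over a fixed alphabet $\Lambda$, where $n\geq2$ is polynomial in $|y|$. They begin and end with a marker $\#$ that is never visited. Exactly one letter is a pair $(q,\sigma)$ of a state and a tape symbol. There are functions $\mu_1,\mu_2:\Lambda^3\to\Lambda$ such that letter $k+1$ of the $\tau$-th successor is $\mu_\tau(\gamma_k,\gamma_{k+1},\gamma_{k+2})$.

\textit{The formula.} We use atoms $c^s_\gamma$ for $s\in\{0,1\}$ and $\gamma\in\Lambda$, and a set $\mathbf{x}=\{x_1,\dots,x_n\}$ of atoms that gives each world an \textit{address}, with $x_1$ the least significant bit. Let $P_0,P_1$ be two topics with these atoms removed, and $P=P_0\cup P_1$. An \textit{$s$-class} is a class of agreement on $P_s$, and a \textit{block} is a class of agreement on $P$. Put
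\[
\bigcirc\psi=\bigwedge_{h=1}^n\Big(\neg x_h\wedge\bigwedge_{g<h}x_g\ \to\ \Box_{P\cup\{x_g\mid g>h\}}\big(x_h\wedge\bigwedge_{g<h}\neg x_g\to\psi\big)\Big).
\]
At an address $k<2^n-1$, this says that $\psi$ holds at all worlds of the same block with address $k+1$. Next, put
\[
\mathsf{Step}^s_\tau=\Box_P\bigwedge_{\beta,\gamma,\eta\in\Lambda}\Big(\neg(x_2\wedge\dots\wedge x_n)\wedge c^s_\beta\wedge{\bigcirc}c^s_\gamma\wedge{\bigcirc}{\bigcirc}c^s_\eta\ \to\ {\bigcirc}c^{1-s}_{\mu_\tau(\beta,\gamma,\eta)}\Big).
\]
Let $\xi$ be the conjunction of the following formulae, for all values of the indices.
\begin{enumerate}
\item $\Diamond_{P\cup(\mathbf{x}\setminus\{x_h\})}x_h\wedge\Diamond_{P\cup(\mathbf{x}\setminus\{x_h\})}\neg x_h$.
\item A Boolean formula saying that, for each $s$, exactly one $c^s_\gamma$ is true, and that it is $c^s_\#$ at the first and last addresses.
\item $c^s_\gamma\to\Box_{P_s\cup\mathbf{x}}c^s_\gamma$.
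\item $c^s_{(q,\sigma)}\to\Diamond_{P_s}\mathsf{Step}^s_1\wedge\Diamond_{P_s}\mathsf{Step}^s_2$ for universal $q$; the same with $\vee$ in place of $\wedge$ for existential $q$; and $\neg c^s_{(q,\sigma)}$ for rejecting $q$.
\end{enumerate}
Let $\mathsf{Init}$ be a Boolean formula saying that $c^0_\gamma$ holds for the letter $\gamma$ of the initial configuration at the current address. Only $O(|y|+1)$ of these letters are not blank. Hence $\theta_y=\Box_{P_0}\mathsf{Init}\wedge\Box_\emptyset\xi$ is computable in polynomial time.

\textit{If $\theta_y$ is satisfiable, the machine accepts.} By 1, every block contains every address. By 2 and 3, every $s$-class therefore spells a unique word of length $2^n$ through the atoms $c^s_\gamma$, with $\#$ at both ends. Suppose that a block satisfies $\mathsf{Step}^s_\tau$ and its $s$-class spells a non-halting configuration. Then its $(1-s)$-class spells the $\tau$-th successor. By 4 and induction on the length of the longest remaining computation, every reachable configuration spelled by a class leads to acceptance. The initial configuration is one of them.

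\textit{If the machine accepts, $\theta_y$ is satisfiable.} Take a finite accepting computation tree. The \textit{side} of a node is the parity of its depth. Give each node of side $s$ its own atom in $P_s$. The worlds are the pairs $(e,k)$ of an edge and an address. The true atoms at $(e,k)$ are the atoms of the two endpoints of $e$, the atoms encoding $k$, and, for each $s$, the atom $c^s_\gamma$, where $\gamma$ is letter $k$ of the configuration at the endpoint of side $s$. The $s$-classes correspond to the nodes of side $s$, and the blocks to the edges. Conditions 1--3 hold by construction. Condition 4 holds because no node rejects and each inner node has the required edges to its children. Thus $\theta_y$ holds on any edge at the root.
\end{proof}

\begin{thm}\label{t:cx}
Let $\PP$ be infinite and $\GG$ any fixed non-empty finite set. Satisfiability is
\begin{enumerate}
\item EXPTIME-complete for $\LA$ and for $\LA^C$;
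\item NEXPTIME-complete for $\LD^1$;
\item 2EXPTIME-complete for $\LD^d$, for every $d\geq2$.
\end{enumerate}
The lower bounds in 2 and 3 use only Boolean connectives, $[\approx]_i$, and updates for one agent $i$. In 2, updates by finite sets suffice.
\end{thm}
\begin{proof}
The upper bounds are Lemmas \ref{l:pdl} and \ref{l:small}.

For 1, two-agent S5 with common knowledge has the finite model property and an EXPTIME-hard satisfiability problem \cite{HM}. Translate its two knowledge operators as $I_i$ and $[\approx]_i$, and common knowledge as $[\circ^+]_i$. A model of the translation is a two-agent model of the original formula, with relations $\sim_i$ and $\approx_{\bi}$. Conversely, a finite two-agent model becomes a pseudo-model for $L=\{\bi\}$ if we use its relations as $\sim_i$ and $T_{\bi}$, make all awareness sets empty, and give any other agent the identity relation. Lemma \ref{l:rep} then yields a model of the translation.

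For 2, satisfiability of ceteris paribus formulae with finite index sets is NEXPTIME-hard \cite[Corollary 2]{GLS}, and Lemma \ref{l:cp} applies. For 3, combine Lemmas \ref{l:cp} and \ref{l:hard}.
\end{proof}

\section{Related Work}

\paragraph*{Awareness-induced indistinguishability}
The models, the operators of $\LA$, and the two updates come from \cite{KT}. An earlier logic of Kubono, Racharak, and Tojo \cite{KRT} uses awareness sets that do not vary between worlds and outlines updates by the atoms of a formula. Kubono \cite{K26} later translated a fragment of $\mathcal{AIL}$ into the unawareness structures of Heifetz, Meier, and Schipper. We know of no earlier axiomatization of $\mathcal{AIL}$ with updates or common knowledge, and of no earlier classification of its complexity.

\paragraph*{Dynamics of awareness}
Complete logics of awareness change are known for other notions of knowledge \cite{BV,DFVW}. When explicit knowledge is defined from implicit knowledge and awareness alone, a pure change of awareness leaves the relevant accessibility relation intact. Here it can both split and merge equivalence classes. Enlarging a static language until reduction axioms exist is the method of van Benthem, van Eijck, and Kooi \cite{BEK}.

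\paragraph*{Ceteris paribus logic}
The operators $[(i,Y,\emptyset)]$ with finite $Y$ are those of Grossi, Lorini, and Schwarzentruber \cite{GLS}, who axiomatized them by reduction to the universal modality and proved NEXPTIME-completeness. Besides their reduction axiom and lower bound, we use their grid formula in condition 1 of Lemma \ref{l:hard}. Their reduction enumerates the valuations of $Y$, so it is not available for infinite views such as $\bi$. Storing machine configurations in the classes of two equivalence relations is an idea known from two-variable guarded logic \cite{Kie}.

\paragraph*{Pseudo-models}
Completeness proofs for distributed knowledge also pass through structures that satisfy only inclusions between relations \cite{FHV}, and this extends to common distributed knowledge \cite{BS}. Such structures are turned into intended models by unravelling or by Vakarelov's copying method \cite{Vak}. Lemma \ref{l:rep} is a copying construction of this kind. Its additional task is to realize the relations by truth values and awareness sets while keeping each agent's awareness constant on her accessibility classes. The private and public registers serve this purpose.

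\section{Conclusion}

We axiomatized $\mathcal{AIL}$ with awareness change, views, and common knowledge over finite and countably infinite vocabularies, and proved the finite model property (Theorems \ref{t:sound} and \ref{t:comp}). For the original language, we identified missing axioms and showed that they depend on whether the vocabulary is finite (Theorems \ref{t:inc} and \ref{t:orig}). Over an infinite vocabulary, the complexity of satisfiability rises from EXPTIME to NEXPTIME with finite or cofinite updates, and to 2EXPTIME with updates by two or more infinite topics (Theorem \ref{t:cx}).

Two questions remain open.
\begin{description}
\item[Derivations without views] $\mathbf{DAIL}$ derives every valid formula of $\LA$ extended by updates, but its derivations use auxiliary views. We do not know a natural complete system that avoids them.
\item[Other classes of models] Lemma \ref{l:rep} uses awareness sets that vary between worlds and whose size depends on the pseudo-model. World-independent awareness, or a fixed bound on the size of awareness sets, calls for a separate analysis.
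\end{description}

\begin{thebibliography}{99}
\bibitem{BS} A.~Baltag and S.~Smets. Learning what others know. In \textit{Proceedings of LPAR-23}, 2020. arXiv:2109.07255.
\bibitem{BL} J.~Benaloh and J.~Leichter. Generalized secret sharing and monotone functions. In \textit{CRYPTO '88}, LNCS 403, pages 27--35. Springer, 1990.
\bibitem{CKS} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \textit{Journal of the ACM}, 28(1):114--133, 1981.
\bibitem{FH} R.~Fagin and J.~Y. Halpern. Belief, awareness, and limited reasoning. \textit{Artificial Intelligence}, 34:39--76, 1988.
\bibitem{FHV} R.~Fagin, J.~Y. Halpern, and M.~Y. Vardi. What can machines know? On the properties of knowledge in distributed systems. \textit{Journal of the ACM}, 39(2):328--376, 1992.
\bibitem{FL} M.~J. Fischer and R.~E. Ladner. Propositional dynamic logic of regular programs. \textit{Journal of Computer and System Sciences}, 18(2):194--211, 1979.
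\bibitem{GLS} D.~Grossi, E.~Lorini, and F.~Schwarzentruber. Ceteris paribus structure in logics of game forms. In \textit{Proceedings of TARK}, 2013. arXiv:1310.6416.
\bibitem{HM} J.~Y. Halpern and Y.~Moses. A guide to completeness and complexity for modal logics of knowledge and belief. \textit{Artificial Intelligence}, 54(3):319--379, 1992.
\bibitem{Kie} E.~Kiero\'nski. Results on the guarded fragment with equivalence or transitive relations. In \textit{Computer Science Logic}, LNCS 3634. Springer, 2005.
\bibitem{K26} Y.~Kubono. On translating epistemic operators in a logic of awareness. arXiv:2602.18040, 2026.
\bibitem{KRT} Y.~Kubono, T.~Racharak, and S.~Tojo. Logic of awareness in agent's reasoning. In \textit{Proceedings of ICAART}, 2023. arXiv:2309.09214.
\bibitem{KT} Y.~Kubono and S.~Tojo. A representation of explicit knowledge and epistemic indistinguishability in a logic of awareness. arXiv:2512.22477, 2025.
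\bibitem{Vak} D.~Vakarelov. Modal logics for knowledge representation systems. \textit{Theoretical Computer Science}, 90:433--456, 1991.
\bibitem{BEK} J.~van Benthem, J.~van Eijck, and B.~Kooi. Logics of communication and change. \textit{Information and Computation}, 204(11):1620--1662, 2006.
\bibitem{BV} J.~van Benthem and F.~R. Vel\'azquez-Quesada. The dynamics of awareness. \textit{Synthese}, 177:5--27, 2010.
\bibitem{DFVW} H.~van Ditmarsch, T.~French, F.~R. Vel\'azquez-Quesada, and Y.~N. W\'ang. Implicit, explicit and speculative knowledge. \textit{Artificial Intelligence}, 256:35--67, 2018.
\bibitem{Vardi} M.~Y. Vardi. The taming of converse: Reasoning about two-way computations. In \textit{Logics of Programs}, LNCS 193. Springer, 1985.
\end{thebibliography}

\end{document}
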